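\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{A Direct Proof of the Minimax Regret Rates\\ in Online Ranking with Top-$k$ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online ranking with top-$k$ feedback, a learner orders $m$ objects in each of $T$ rounds and sees the relevance of only the first $k$. \citet{Zhang23} determined the minimax regret rates for Pairwise Loss, Discounted Cumulative Gain, and Precision@n, for every $k$, by verifying the hypotheses of the classification theorem for partial monitoring. We give a short proof of these rates that uses no partial monitoring theory. One exponential weights algorithm gives all the upper bounds, and one pair of relevance vectors gives all the lower bounds. The argument covers every monotone weighting of the ranks. For Precision@n, the algorithm needs $O(mn)$ operations per round, and its regret is polynomial in both $m$ and $n$.
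\end{abstract}

\section{Introduction}

A search engine or a recommender is judged on the whole list that it produces, but it can usually obtain relevance judgments only for the first few entries. \citet{Chaudhuri17} modeled this situation as a repeated game with \emph{top-$k$ feedback}. They proved that regret $O(T^{2/3})$ is attainable for Pairwise Loss (PL), Discounted Cumulative Gain (DCG), and Precision@n (P@n), and that this rate is optimal for PL and DCG when $k=1$.

\citet{Zhang23} settled the remaining cases for these measures. With $m$ objects, the rate for PL and DCG is $T^{2/3}$ up to $k=m-2$ and $T^{1/2}$ from $k=m-1$ on, while the rate for P@n is always $T^{1/2}$. Their proof treats the problem as a \emph{partial monitoring} game with $m!$ actions and $2^m$ outcomes. It finds the Pareto-optimal actions, the neighboring pairs, and the neighborhood action sets, once for PL and DCG and once for P@n, and then decides whether the game is \emph{locally observable}. The regret bounds themselves come from the classification theorem for finite games \citep{Bartok14,Lattimore19a,Lattimore19b}. Their efficient algorithm for P@n also relies on the analysis of \textsc{NeighborhoodWatch2} \citep{Lattimore19a}. Simpler general algorithms are available \citep{Lattimore20,DiGennaro25}, but their $T^{1/2}$ guarantees still require checking observability, and their analyses go through a minimax theorem.

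The ranking game turns out to need only standard bandit tools. Our algorithm is a version of Exp4 \citep{Auer02} with rankings as experts. It pays for an observation in a random fraction of the rounds, as in label efficient prediction \citep{Cesa05} and bandits with paid observations \citep{Seldin14}. For P@n it is essentially the algorithm that \citet{Alatur20} designed for multi-player bandits, where a set of arms is played and one random member is observed; see also \citet{Cesa26}. Our lower bound uses the usual two-point method for games with costly information \citep{Cesa06,Bartok14,Alon15}. We also reuse two observations of \citet{Zhang23}. For PL and DCG, the difficulty lies in ordering the last two objects. For P@n, any of the top $n$ objects can be moved to the front for free.

\textbf{Our contributions:} We show that one number $c$, the price of moving an object that matters into view, controls both the upper and the lower bound. The rate is $T^{1/2}$ if $c=0$ and $T^{2/3}$ if $c>0$. The proof consists of three short lemmas and treats all measures and all $k$ together. It replaces both the geometric analysis of the game and the classification theorem, and the only result that it quotes is Pinsker's inequality. We also recover the observability theorems of \citet{Zhang23} and improve their regret and running time bounds for P@n.

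\section{Notations and Problem Setup}

Proofs that do not follow directly from the surrounding text are in the appendix.

We use the model of \citet{Chaudhuri17} and \citet{Zhang23}. Fix $m\ge2$ and $1\le k\le m$, and let $[m]=\{1,\dots,m\}$. We write $e_i$ for the $i$-th unit vector, $\ones$ for the all-ones vector, and $\log$ for the natural logarithm. A \emph{ranking} is a permutation $\sigma$ of $[m]$, where $\sigma(j)$ is the object at rank $j$.

An oblivious adversary fixes relevance vectors $R_1,\dots,R_T\in\{0,1\}^m$. In round $t$, the learner draws a ranking $\sigma_t$ from a distribution that may depend on $T$ and on its earlier rankings and feedback. It then receives the feedback $(R_t(\sigma_t(1)),\dots,R_t(\sigma_t(k)))$. Its regret for a ranking loss $RL$ is
\[
\E\Big[\sum_{t=1}^T RL(\sigma_t,R_t)\Big]-\min_\sigma\sum_{t=1}^T RL(\sigma,R_t)\,.
\]
The minimax regret $\mathcal R_T^*$ is the infimum over strategies of the maximum of this quantity over $R_1,\dots,R_T$. Gains are treated as negated losses. Constants in $\Theta(\cdot)$ may depend on everything except $T$.

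\section{Ranking Measures}\label{sec:measures}

We make the following assumption throughout.

\begin{ass}[Monotone linear measure]\label{ass:linear}
$RL(\sigma,R)=\sum_{j=1}^m f_j\,R(\sigma(j))$, where $f_1\le\dots\le f_m$ and $f_1<f_m$.
\end{ass}

\textbf{Pairwise Loss (PL) and Sum Loss (SL).} SL has $f_j=j$. PL counts the pairs in which an irrelevant object is ranked above a relevant one. If the relevant objects have ranks $j_1<\dots<j_s$, then $PL=\sum_{a=1}^s(j_a-a)=SL-s(s+1)/2$. The last term does not depend on the ranking, so PL and SL have the same regret, as noted by \citet{Ailon14}.

\textbf{Discounted Cumulative Gain (DCG).} Negated DCG has $f_j=-1/\log_2(1+j)$.

\textbf{Precision@n Gain (P@n).} Negated P@n has $f_j=-\I(j\le n)$. We take $1\le n<m$, since for $n=m$ all rankings have the same gain and the regret is zero.

\medskip
We rescale the coefficients to a probability vector. Put
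\[
W=\sum_{j=1}^m(f_m-f_j)\,,\qquad w_j=\frac{f_m-f_j}{W}\,,\qquad\text{so that}\quad w_1\ge\dots\ge w_m=0\,,\quad\sum_{j=1}^m w_j=1\,.
\]
Let $w^\sigma\in\R^m$ give each object the weight of its rank, that is, $w^\sigma(\sigma(j))=w_j$. Then
\[
RL(\sigma,R)=f_m\,\ones\cdot R-W\,w^\sigma\cdot R\,.
\]
The regret for $RL$ is therefore $W$ times the regret for the gain $w^\sigma\cdot R$, or equivalently for the loss $w^\sigma\cdot(\ones-R)$. We call the latter the \emph{rescaled regret}. Let $M\ge2$ be the number of distinct vectors $w^\sigma$. By symmetry, each of them comes from $m!/M$ rankings.

\begin{defn}[Depth and price]
The \textbf{depth} $d$ is the last rank with $w_d>0$, so that $1\le d<m$. The \textbf{price} is $c=\max\{w_k-w_d,\,0\}$.
\end{defn}

Only the objects in the top $d$ ranks contribute to $w^\sigma\cdot R$. If one of them is below rank $k$, exchanging it with the object at rank $k$ makes it visible and changes the gain by at most $c$. Note that $c>0$ exactly when $f_k,\dots,f_m$ take at least three distinct values.

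\section{Summary of Results}

We prove that $\mathcal R_T^*=\Theta(T^{1/2})$ if $c=0$ and $\mathcal R_T^*=\Theta(T^{2/3})$ if $c>0$ (Theorem~\ref{thm:main}). This theorem and its algorithm give the three main results of \citet{Zhang23}, the third in a stronger form.
\begin{enumerate}
\item PL, SL and DCG have minimax regret $\Theta(T^{2/3})$ when $k\le m-2$ and $\Theta(T^{1/2})$ when $k\ge m-1$ (Corollary~\ref{cor:strict}).
\item P@n has minimax regret $\Theta(T^{1/2})$ for every $k$ (Corollary~\ref{cor:pn}).
\item For P@n, regret at most $\sqrt{2mnT\log\binom mn}$ is attained with $O(mn)$ operations per round (Theorem~\ref{thm:efficient}).
\end{enumerate}

\section{Regret Bounds for Monotone Linear Measures}\label{sec:bounds}

\subsection{Upper Bound}

Write $\ell_t=\ones-R_t$. The loss $w^\sigma\cdot\ell_t$ is the expected value of $\ell_t(\sigma(J))$ for a random rank $J\sim w$, so it can be estimated by looking at a single object. Algorithm~\ref{alg:ew} decides to look with probability $\gamma$, and moves the object into view if necessary.

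\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} $\gamma\in(0,1]$. Set $\eta=\sqrt{2\gamma\log M/(w_1mT)}$ and $S_1=0\in\R^m$
\For{$t=1,\dots,T$}
\State Let $q_t(\sigma)\propto\exp(-\eta\,w^\sigma\cdot S_t)$ and $p_t=\sum_\sigma q_t(\sigma)\,w^\sigma$
\State Draw $\tau_t\sim q_t$, $J_t\sim w$ and $B_t\sim\mathrm{Bernoulli}(\gamma)$ independently, and let $I_t=\tau_t(J_t)$
\State Let $\sigma_t=\tau_t$. If $B_t=1$ and $J_t>k$, exchange the objects at ranks $k$ and $J_t$ in $\sigma_t$
\State Play $\sigma_t$ \Comment{if $B_t=1$, the feedback contains $R_t(I_t)$}
\State Set $\displaystyle\hat\ell_t=\frac{B_t\,\ell_t(I_t)}{\gamma\,p_t(I_t)}\,e_{I_t}$ and $S_{t+1}=S_t+\hat\ell_t$
\EndFor
\end{algorithmic}
\caption{Exponential weights with one exchange}\label{alg:ew}
\end{algorithm}

\begin{lem}[Upper bound]\label{lem:upper}
For all $R_1,\dots,R_T$, the rescaled regret of Algorithm~\ref{alg:ew} is at most
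\[
\sqrt{\frac{2w_1mT\log M}{\gamma}}+c\gamma T\,.
\]
\end{lem}

\subsection{Lower Bound}

We let objects $d$ and $d+1$ compete for the last rank of positive weight. Let $R^+$ and $R^-$ be the indicator vectors of $[d-1]\cup\{d\}$ and $[d-1]\cup\{d+1\}$. Call a ranking \emph{informative} if it places object $d$ or object $d+1$ in the top $k$. The feedback distinguishes $R^+$ from $R^-$ exactly when the ranking is informative. For $|\theta|\le1/2$, define a mean relevance vector and the gap of a ranking by
\[
\mu_\theta=\frac{1+\theta}2R^++\frac{1-\theta}2R^-\,,\qquad
\Delta_\theta(\sigma)=\max_\tau\,w^\tau\cdot\mu_\theta-w^\sigma\cdot\mu_\theta\ \ge0\,.
\]

\begin{lem}[Gaps]\label{lem:gaps}
Let $0\le\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] Every ranking $\sigma$ satisfies $\Delta_\epsilon(\sigma)+\Delta_{-\epsilon}(\sigma)\ge w_d\,\epsilon$.
\item[(b)] Every informative ranking $\sigma$ satisfies $\Delta_\epsilon(\sigma)\ge c/4$.
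\end{enumerate}
\end{lem}

Telling $\mu_\epsilon$ from $\mu_{-\epsilon}$ takes about $\epsilon^{-2}$ informative rounds. The learner thus loses about $c\,\epsilon^{-2}$ if it plays that many and about $w_d\,\epsilon T$ if it does not. The next lemma makes this precise.

\begin{lem}[Lower bound]\label{lem:lower}
For every $T\ge1$, the worst-case rescaled regret of every strategy is at least
\[
\max\Big\{\frac{w_d}{12}\,T^{1/2}\,,\ \frac{\min\{c,w_d\}}8\,T^{2/3}\Big\}\,.
\]
\end{lem}

\subsection{Classification of Monotone Linear Measures}

Apply Lemma~\ref{lem:upper} with $\gamma=1$ if $c=0$ and with $\gamma=T^{-1/3}$ if $c>0$. Together with Lemma~\ref{lem:lower}, this proves the main theorem.

\begin{thm}[Minimax regret under Assumption~\ref{ass:linear}]\label{thm:main}
For every $T\ge1$,
\begin{align*}
\frac{w_d}{12}\,T^{1/2}&\le\frac{\mathcal R_T^*}{W}\le\sqrt{2w_1m\log M}\;T^{1/2}&&\text{if }c=0\,,\\
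\frac{\min\{c,w_d\}}8\,T^{2/3}&\le\frac{\mathcal R_T^*}{W}\le\big(c+\sqrt{2w_1m\log M}\,\big)\,T^{2/3}&&\text{if }c>0\,.
\end{align*}
\end{thm}

\citet{Zhang23} state their Theorems 6 and 12 in terms of local observability. We do not need that notion for any regret bound, but those statements follow quickly from the same ideas. We recall the definitions. The \emph{cell} $C_\sigma$ is the polytope of distributions on $\{0,1\}^m$ under which $\sigma$ minimizes the expected loss. Rankings $\sigma,\tau$ are \emph{neighbors} if their cells have full dimension $2^m-1$ and $C_\sigma\cap C_\tau$ has dimension $2^m-2$. The game is \emph{locally observable} if, for all neighbors $\sigma,\tau$, there are functions $g_\rho:\{0,1\}^k\to\R$ such that
\begin{equation}\label{eq:lo}
RL(\sigma,R)-RL(\tau,R)=\sum_{\rho\,:\,C_\rho\supseteq C_\sigma\cap C_\tau}g_\rho\big(R(\rho(1)),\dots,R(\rho(k))\big)\quad\text{for all }R\,.
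\end{equation}

\begin{thm}[Local observability under Assumption~\ref{ass:linear}]\label{thm:lo}
The game is locally observable if and only if $c=0$.
\end{thm}

\section{Minimax Regret Rates for PL, SL and DCG}

If $f_1<\dots<f_m$, then $d=m-1$, and $w_k>w_d$ holds exactly when $k\le m-2$. Theorems~\ref{thm:main} and~\ref{thm:lo} give the following.

\begin{cor}[Strictly increasing measures]\label{cor:strict}
For every measure with $f_1<\dots<f_m$, and hence for SL, PL and DCG,
\[
\mathcal R_T^*=\begin{cases}\Theta(T^{2/3})\,,&1\le k\le m-2\,,\\ \Theta(T^{1/2})\,,&k\in\{m-1,m\}\,.\end{cases}
\]
The game is locally observable in the second case and not in the first.
\end{cor}

\textbf{Discussion.} The constants are explicit. For PL and SL with $k\le m-2$, we have $Ww_d=1$ and $Wc=m-1-k\ge1$, so $\mathcal R_T^*\ge T^{2/3}/8$ for all $T$. We make no claim about the running time of Algorithm~\ref{alg:ew} for these measures. An efficient algorithm with regret $O(T^{2/3})$ is given by \citet{Chaudhuri17}.

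\section{Minimax Regret Rate for P@n}

For P@n we have $W=d=n$ and $w_1=\dots=w_n=1/n$. No weight exceeds $w_d$, so $c=0$ for every $k$.

\begin{cor}[P@n]\label{cor:pn}
For $1\le n<m$ and $1\le k\le m$, the game for P@n has $\mathcal R_T^*=\Theta(T^{1/2})$ and is locally observable.
\end{cor}

For $n=m$ there are no neighbors, so local observability holds vacuously.

\section{Efficient Algorithm for P@n}\label{sec:efficient}

For P@n, the probability $q_t(\sigma)$ is proportional to a product over the top $n$ objects of $\sigma$. Such distributions can be sampled by a classical recursion for elementary symmetric polynomials \citep{Chen94,Kulesza12}, a route also taken by \citet{Alatur20}. We count an arithmetic operation, an exponential, or a random draw as one operation.

\begin{thm}[Efficient algorithm for P@n]\label{thm:efficient}
For $1\le n<m$ and $1\le k\le m$, Algorithm~\ref{alg:ew} with $\gamma=1$ has P@n regret at most
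\[
\sqrt{2mnT\log\tbinom mn}\ \le\ n\sqrt{2mT\log(em/n)}\,,
\]
and it can be implemented with $O(mn)$ operations per round.
\end{thm}

\textbf{Discussion.} With $K=n\binom mn$, Theorem 14 of \citet{Zhang23} gives regret $O(mK\sqrt{T\log K})$ in time $\mathrm{poly}(K)$ per round. Those bounds are polynomial in $m$ for fixed $n$, whereas the bounds above are polynomial in $m$ and $n$ jointly. In particular, the average regret is at most $\delta$ once $T\ge2mn^2\log(em/n)/\delta^2$.

\section{Conclusion}

We have reproved the minimax regret rates of \citet{Zhang23} without the theory of partial monitoring. The rate depends only on whether every object of positive weight can be moved into the top $k$ for free. This is always possible for P@n, and it is possible for PL, SL and DCG only when $k\ge m-1$. The same test applies to every monotone linear measure. Our bounds match in $T$; we have not tried to match them in $m$, $n$ and $k$.

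\appendix

\section{Proofs for Section \ref{sec:bounds}}

\textbf{Proof of Lemma \ref{lem:upper}.}
\begin{proof}
Let $\E_t$ denote expectation given the rounds before $t$. Given these rounds, $I_t$ has distribution $p_t$. All entries of $p_t$ are positive because $q_t$ has full support. Hence
\begin{equation}\label{eq:moments}
\E_t[\hat\ell_t]=\ell_t\,,\qquad
\E_t\Big[\sum_{i=1}^m p_t(i)\,\hat\ell_t(i)^2\Big]=\sum_{i=1}^m\frac{\ell_t(i)^2}{\gamma}\le\frac m\gamma\,.
\end{equation}
An exchange occurs with probability at most $\gamma$. When it does, $k<J_t\le d$, and the loss changes by at most $w_k-w_{J_t}\le c$. Therefore
\begin{equation}\label{eq:exchange}
\E_t[w^{\sigma_t}\cdot\ell_t]\le\E_t[w^{\tau_t}\cdot\ell_t]+c\gamma=p_t\cdot\ell_t+c\gamma\,.
\end{equation}

The rest is the usual potential argument. Let $Z_t=\frac1{m!}\sum_\sigma\exp(-\eta\,w^\sigma\cdot S_t)$, so that $Z_1=1$. The vector $\hat\ell_t\ge0$ has at most one nonzero entry, so $(w^\sigma\cdot\hat\ell_t)^2\le w_1\sum_iw^\sigma(i)\,\hat\ell_t(i)^2$. Using $\log y\le y-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
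\[
\log\frac{Z_{t+1}}{Z_t}=\log\sum_\sigma q_t(\sigma)\exp(-\eta\,w^\sigma\cdot\hat\ell_t)
\le-\eta\,p_t\cdot\hat\ell_t+\frac{\eta^2w_1}2\sum_{i=1}^mp_t(i)\,\hat\ell_t(i)^2\,.
\]
Fix a ranking $\sigma$. A fraction $1/M$ of all rankings share the vector $w^\sigma$, so $\log Z_{T+1}\ge-\log M-\eta\sum_tw^\sigma\cdot\hat\ell_t$. Sum the last display over $t$, take expectations, and use \eqref{eq:moments}:
\[
\E\Big[\sum_{t=1}^T(p_t-w^\sigma)\cdot\ell_t\Big]\le\frac{\log M}\eta+\frac{\eta\,w_1mT}{2\gamma}=\sqrt{\frac{2w_1mT\log M}\gamma}\,.
\]
Combining this with \eqref{eq:exchange} proves the lemma.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:gaps}.}
\begin{proof}
The vector $\mu_\theta$ consists of $d-1$ ones, then $\frac{1+\theta}2$ and $\frac{1-\theta}2$, then zeros.

(a) The gain is maximized by sorting the objects by decreasing mean, so
\[
\max_\tau\,w^\tau\cdot\mu_\theta=w_1+\dots+w_{d-1}+w_d\,\frac{1+|\theta|}2\,.
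\]
Since $\mu_\epsilon+\mu_{-\epsilon}=2\mu_0$, it follows that $\Delta_\epsilon(\sigma)+\Delta_{-\epsilon}(\sigma)=w_d\,\epsilon+2\Delta_0(\sigma)\ge w_d\,\epsilon$.

(b) We may assume $c>0$, so that $k<d$. Some rank $a\le k$ holds object $d$ or $d+1$, whose mean is at most $3/4$. The $d-1$ objects of mean $1$ then cannot all fit in the top $d-1$ ranks, so one of them has a rank $b\ge d$. Exchanging the objects at ranks $a$ and $b$ increases the gain by at least $(w_a-w_b)/4\ge(w_k-w_d)/4=c/4$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:lower}.}
\begin{proof}
We use Pinsker's inequality \citep[Lemma 2.5]{Tsybakov09}. For distributions $P,Q$ on a finite set, with $\KL(P\|Q)=\sum_hP(h)\log\frac{P(h)}{Q(h)}$, it states that
\[
\sum_h\min\{P(h),Q(h)\}\ge1-\sqrt{\KL(P\|Q)/2}\,.
\]

Fix a strategy with worst-case rescaled regret $r$, and let $0<\epsilon\le1/2$. Consider two random adversaries, indexed by a sign $\pm$, who draw $R_1,\dots,R_T$ independently from $\{R^+,R^-\}$ with mean $\mu_{\pm\epsilon}$. Let $\E_\pm$ denote expectation under each, and let $P_\pm$ be the law of the history $h$ of all rankings and feedback. The vector $R_t$ is independent of $\sigma_t$, and the best ranking in hindsight does at least as well as a ranking that sorts $\mu_{\pm\epsilon}$. Hence
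\begin{equation}\label{eq:pseudo}
r\ge\E_\pm\Big[\sum_{t=1}^T\Delta_{\pm\epsilon}(\sigma_t)\Big]\,.
\end{equation}

Let $N$ be the number of rounds in which $\sigma_t$ is informative. The learner's own probabilities cancel in $\log(P_+(h)/P_-(h))$, and uninformative rounds contribute nothing. An informative round contributes $\log\frac{1+\epsilon}{1-\epsilon}$ if $R_t=R^+$, and the negative of this if $R_t=R^-$. Taking expectations,
\[
\KL(P_+\|P_-)=\E_+[N]\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2\,\E_+[N]\,.
\]

\textbf{Case 1:} $\E_+[N]\le1/(8\epsilon^2)$. Pinsker's inequality gives $\sum_h\min\{P_+(h),P_-(h)\}\ge1/2$. Add the two inequalities in \eqref{eq:pseudo}. Since gaps are nonnegative, Lemma~\ref{lem:gaps}(a) gives
\[
2r\ge\sum_h\min\{P_+(h),P_-(h)\}\sum_{t=1}^T\big(\Delta_\epsilon(\sigma_t)+\Delta_{-\epsilon}(\sigma_t)\big)\ge\frac{w_d\,\epsilon T}2\,.
\]

\textbf{Case 2:} $\E_+[N]>1/(8\epsilon^2)$. By \eqref{eq:pseudo} and Lemma~\ref{lem:gaps}(b), $r\ge c\,\E_+[N]/4\ge c/(32\epsilon^2)$.

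For $\epsilon=(8T)^{-1/2}$, Case 1 holds because $N\le T$, and it gives $r\ge w_dT^{1/2}/12$. For $\epsilon=T^{-1/3}/2$, Case 1 gives $r\ge w_dT^{2/3}/8$ and Case 2 gives $r\ge c\,T^{2/3}/8$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and hence of all the minimax rates.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lo}.}
\begin{proof}
The left side of \eqref{eq:lo} equals $W\sum_{j\le d}w_j\big(R(\tau(j))-R(\sigma(j))\big)$.

Suppose $c=0$, and let $j\le d$. Then $R(\sigma(j))$ is part of the feedback of a ranking $\rho$ with $w^\rho=w^\sigma$: take $\sigma$ itself if $j\le k$, and exchange ranks $k$ and $j$ otherwise. This $\rho$ has $C_\rho=C_\sigma$. The same applies to $\tau$, which gives \eqref{eq:lo}.

Suppose $c>0$. Let $\sigma$ be the identity and let $\tau$ be the transposition of $d$ and $d+1$. The left side of \eqref{eq:lo} is then $Ww_d\,(R(d+1)-R(d))$. Take a product distribution $\nu$ whose means lie in $(0,1)$ and strictly decrease, except for a tie between objects $d$ and $d+1$. It is an interior point of the simplex, and for every distribution near $\nu$, one of $\sigma,\tau$ sorts the means. Near $\nu$, the cells $C_\sigma$ and $C_\tau$ are thus the two closed sides of the hyperplane $\E[R(d)]=\E[R(d+1)]$. So $\sigma$ and $\tau$ are neighbors.

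Both rankings sort $\mu_0$, so $C_\sigma\cap C_\tau$ contains the uniform distribution on $\{R^+,R^-\}$. Every $\rho$ in \eqref{eq:lo} therefore has $\Delta_0(\rho)=0$, and is uninformative by Lemma~\ref{lem:gaps}(b). The right side of \eqref{eq:lo} takes the same value at $R^+$ and $R^-$, while the left side takes the values $-Ww_d$ and $Ww_d$. Hence \eqref{eq:lo} cannot hold.
\end{proof}

\section{Proofs for Section \ref{sec:efficient}}

\textbf{Proof of Theorem \ref{thm:efficient}.}
\begin{proof}
The regret bound is Lemma~\ref{lem:upper} with $c=0$, $\gamma=1$, $w_1=1/n$ and $M=\binom mn\le(em/n)^n$, multiplied by $W=n$.

In round $t$, the algorithm needs only a sample $\tau_t\sim q_t$ and the single number $p_t(I_t)$. Put $u_i=\exp(-\eta S_t(i)/n)$. Under $q_t$, the set $A$ of the top $n$ objects has probability proportional to $\prod_{i\in A}u_i$. Given $A$, the orders within $A$ and within its complement are uniform. For $0\le a\le m$ and $0\le b\le n$, let $F(a,b)$ be the sum of $\prod_{i\in D}u_i$ over the $b$-element subsets $D$ of $[a]$. This table is filled in $O(mn)$ operations from $F(a,0)=1$, $F(0,b)=0$ for $b\ge1$, and
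\[
F(a,b)=F(a-1,b)+u_a\,F(a-1,b-1)\,.
\]

To sample $A$, start with $b=n$ and scan $a=m,m-1,\dots$ until $b=0$. With probability $u_aF(a-1,b-1)/F(a,b)$, put $a$ in $A$ and decrease $b$ by one. With the remaining probability $F(a-1,b)/F(a,b)$, skip $a$. The product of these probabilities telescopes to $\prod_{i\in A}u_i/F(m,n)$, as required. Shuffling $A$ and its complement gives $\tau_t$ in $O(m)$ further operations.

Finally, for $i=I_t$,
\[
p_t(i)=\frac{\Pr(i\in A)}n=\frac{u_i\,F_i(m,n-1)}{n\,F(m,n)}\,,
\]
where the probability is under $q_t$ and $F_i$ is the same table with $u_i$ replaced by $0$. Computing $F_i$ takes another $O(mn)$ operations.
\end{proof}

\end{document}
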